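\documentclass[12pt]{amsart}
\usepackage[all]{xy}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mrank}{\operatorname{mrank}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\eps}{\varepsilon}

\title{Rank minimization reduces to low rank matrix completion without an additive shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
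Derksen reduced the Rank Minimization Problem to Low Rank Matrix Completion. His reduction adds a large number to the rank, so it does not preserve approximate solutions. We give a deterministic polynomial time reduction that multiplies the minimal rank by a known number, up to a factor $1-\eps$. It applies, over every field, to affine spaces of matrices that are defined by equations with integer coefficients and do not contain $0$. We deduce that, for some $c>0$ and over every field, it is NP-hard to approximate the least rank of a completion of an $n\times n$ partial matrix within a factor $n^c$. The same hardness holds for the minrank of a directed graph with $n$ vertices.
\end{abstract}

\section{Introduction}
Let $\F$ be a field. This paper compares four optimization problems. In each of them, the optimal value is denoted by $\mrank_\F$, or by $\mrank$ if the field is clear.

\subsection*{Rank Minimization (RM)}
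The input is a system $\cA$ of linear equations with integer coefficients, whose unknowns are the entries of an $n\times m$ matrix. Find a solution in $\Mat_{n,m}(\F)$ of least rank.

\subsection*{Columnwise Rank Minimization (C--RM)}
The input $\cC$ consists of finite sets $E_1,\dots,E_m\subseteq\Z^n$. Find $N\in\Mat_{n,m}(\F)$ of least rank such that all entries in the first row are $1$ and, for every $j$, the $j$-th column is orthogonal to all vectors in $E_j$.

\subsection*{Low Rank Matrix Completion (LRMC)}
The input is a matrix $P$ in which some entries are integers and the others are missing. Choose the missing entries in $\F$ so that the rank is as small as possible.

\subsection*{Graph Minrank (GM)}
The input is a directed graph $\cG$. Find a matrix of least rank, with rows and columns indexed by the vertices, that has nonzero diagonal entries and has a zero in position $(v,v')$ whenever $v\neq v'$ and there is no arc from $v$ to $v'$.\\

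The problems RM and LRMC are central in low rank recovery (\cite{RFP,CR}). The minrank of a graph was introduced by Haemers (\cite{Haemers}). Over a finite field it is the optimal length of a scalar linear index code (\cite{BBJK}).

LRMC is a special case of RM, and Derksen showed that RM can in turn be reduced to LRMC (\cite{Derksen}). He first rewrites the affine space as $A+x_1B_1+\cdots+x_sB_s$ with $B_1,\dots,B_s$ of rank $1$. Each $B_i$ then costs up to two new rows and columns, and the minimal rank goes up by as much as $2s$. This shift is typically much larger than the rank that one wants to compute. A completion whose rank is within $10\%$ of the optimum may then carry no information about the original problem. Since exact solutions are out of reach in general, one would like to know whether the problems remain equivalent for approximate solutions. We show that they do.

\begin{theorem}\label{thm:main}
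Given an instance $\cA$ of RM and $\eps>0$, one can construct a partial matrix $P$ with entries in $\{0,1,?\}$ and a positive integer $\lambda$, in deterministic time polynomial in $1/\eps$ and the length of $\cA$, with the following property. If $\F$ is any field over which $\cA$ has a solution and $0$ is not a solution, then
$$
(1-\eps)\,\lambda\,\mrank_\F\cA\ \leq\ \mrank_\F P\ \leq\ \lambda\,\mrank_\F\cA .
$$
From any completion $Q$ of $P$ one can compute, with polynomially many field operations, a solution $M$ of $\cA$ such that $(1-\eps)\lambda\rank M\leq\rank Q$.
\end{theorem}

The two excluded cases are recognized by linear algebra. So for $\alpha\geq1$, an $\alpha$-approximation algorithm for LRMC gives an $\alpha/(1-\eps)$-approximation algorithm for RM. If $\eps<1/n$, then $\mrank\cA=\lceil \mrank P/\lambda\rceil$.

\begin{theorem}\label{thm:graph}
In the situation of Theorem~\ref{thm:main} one can also construct, in polynomial time, a directed graph $\cG$ such that
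$$
(1-\eps)\,\lambda\,\mrank_K\cA\ \leq\ \mrank_\F \cG\ \leq\ \lambda\,\mrank_\F\cA .
$$
Here $K=\F$ if $\F$ is infinite, and $K$ is the algebraic closure of $\F$ if $\F$ is finite.
\end{theorem}

Hardness of approximation can now be moved from RM to the two more special problems.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, for every field $\F$, the following tasks are NP-hard under deterministic polynomial time reductions:
\begin{enumerate}
\item to approximate $\mrank_\F P$ within a factor $n^c$, for an $n\times n$ partial matrix $P$ with entries in $\{0,1,?\}$;
\item to approximate $\mrank_\F\cG$ within a factor $n^c$, for a directed graph $\cG$ with $n$ vertices.
\end{enumerate}
\end{theorem}

Peeters proved that the exact problems are NP-hard (\cite{Peeters}). For minrank over a finite field, hardness within every constant factor was first obtained from a variant of the Unique Games Conjecture (\cite{LS}), and NP-hardness within every constant factor is due to Chawin and Haviv (\cite{CH1}). For real matrix completion, constant factor hardness is known when the completion has to be positive semidefinite or to have bounded entries (\cite{HMRW,CH2,FMW}). Theorem~\ref{thm:hard} gives a polynomial factor and puts no condition on the completion. For RM itself, strong results are known over finite fields. See \cite{GRT} for the rank one promise problem. The nearest codeword problem over $\F_2$, which is RM for diagonal matrices, is NP-hard within a polynomial factor by \cite{OpenAI} (see the account in \cite{Gao}). These results do not pass through a reduction with a large additive shift.

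We have not tried to optimize $c$, and the value that our proof gives is small. We also make no claim about tensor rank, which is the third problem studied in \cite{Derksen}.

The reductions are shown below. Double arrows are constructed in this paper, and the single arrow is an inclusion.
$$
\xymatrix@C=4em{
\mbox{RM}\ar@{=>}[r]^{\S\ref{RMtoCRM}} & \mbox{C--RM}\ar@{=>}[r]^{\S\ref{CRMtoLRMC}} & \mbox{LRMC}\ar@{=>}[r]^{\S\ref{LRMCtoGM}}\ar@/^1.6pc/[ll] & \mbox{GM}\\
\mbox{Vertex Cover}\ar@{=>}[u]^{\S\ref{VCtoRM}} & & &
}
$$
The partial matrix that we build consists of selected linear combinations of the entries of $M\otimes I_\lambda$, where $M$ is the unknown solution. An entry is revealed when the equations force its value. The difficulty is that a completion does not have to come from one matrix $M$, because different rows may use different solutions. The coloring constructed in Section~\ref{cube} lets us recover a single solution nevertheless.

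\section{Colorings of the cube}\label{cube}
In Sections~\ref{cube}--\ref{CRMtoLRMC} we assume that $\eps=1/h$ for an integer $h\geq10$.

Let $G=\F_2^d$. If $H$ is a map from $G$ to an $\F$-vector space and $\mu\in\F^G$, then we write $H(\mu)=\sum_{y}\mu(y)H(y)$. An element of $G$ is identified with its indicator vector in $\F^G$. Suppose that $\Gamma$ is a finite set of colors with a distinguished element $\gamma$, and that $\tau:G\to\Gamma$ is a map. We call $p\in G$ \emph{good for $H$} if there exist $y^0\in G$ and vectors $\mu_i\in\F^G$ for $i\in\Gamma$ such that
\begin{enumerate}
\item $\mu_i$ is supported on $\{y\mid \tau(y+p)=i\}$ for all $i$;
\item $\mu_\gamma=y^0$;
\item $H(\mu_i)=H(y^0)$ for all $i$.
\end{enumerate}
So each color class of the shifted coloring reproduces the same value of $H$, as in a Tverberg partition. We call $(G,\tau)$ a \emph{$D$-coloring} if $\tau$ is onto and, for every field $\F$ and every map $H$ from $G$ to an $\F$-vector space of dimension at most $D$, at most $\eps|G|$ elements of $G$ fail to be good for $H$.

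The use of subcubes in the next proof is a variant of the exchange of coordinates that Alon, Moitra and Sudakov used to construct induced matchings (\cite{AMS}).

\begin{lemma}\label{lem:color}
Given $\Gamma$, $\gamma$ and $D\geq 1$, a $D$-coloring can be constructed in time polynomial in $|\Gamma|$, $D$ and $h$.
\end{lemma}
\begin{proof}
Let $d$ be the least positive integer such that $\eta:=|\Gamma|(\sqrt3/2)^{d/4}$ satisfies $|\Gamma|^2D\eta\leq\eps$. Then $2^d$ is polynomial in $|\Gamma|$, $D$ and $h$, and $|\Gamma|\leq e^{d/8}$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. So we can greedily choose $s_i\in G$ for $i\in\Gamma$ with mutual distances at least $d/4$. Let $\tau(v)$ be an index $i$ for which $s_i$ is nearest to $v$. Then $\tau(s_i)=i$. After renaming the colors we may assume that $\tau^{-1}(\gamma)$ has at least $|G|/|\Gamma|$ elements.

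Let $\nu\in G$ be a random vector whose coordinates are independent and equal to $1$ with probability $1/4$. If $\tau(s_i+\nu)=i'\neq i$, then $\nu$ has a $1$ in at least half of the $l\geq d/4$ coordinates where $s_i$ and $s_{i'}$ differ. Let $w$ be the number of ones of $\nu$ in these coordinates. Markov's inequality for $3^w$ shows that $w\geq l/2$ has probability at most $(3/2)^l3^{-l/2}=(\sqrt3/2)^l$. Hence
\begin{equation}\label{eq:noise}
\Pr[\tau(s_i+\nu)\neq i]\leq\eta .
\end{equation}

Now let $H$ be given. In every subcube $S$ of $G$, choose points $b_1(S),\dots,b_D(S)$, not necessarily distinct, whose images span the same space as $H(S)$. Fix a color $i$ and choose $y,p\in G$ uniformly and independently. Put $c=p+s_i$. Let $J$ be the set of coordinates where $y$ and $c$ differ, and let $S$ be the subcube of all vectors that agree with $y$ outside $J$. Given $S$, the point $c$ is uniform in $S$. So $b_k(S)+c$ is uniform among the vectors supported on $J$. Since $J$ is a uniformly random set of coordinates, $b_k(S)+c$ has the same distribution as $\nu$.

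We have $b_k(S)+p=s_i+(b_k(S)+c)$. By (\ref{eq:noise}), with probability at least $1-D\eta$ we have $\tau(b_k(S)+p)=i$ for all $k$. Because $y\in S$, in that case
\begin{equation}\label{eq:span}
H(y)\in\operatorname{span}\{H(y')\mid\tau(y'+p)=i\}.
\end{equation}
So the probability that (\ref{eq:span}) fails for some color $i$ is at most $|\Gamma|D\eta$. If $p$ is not good, then such a failure occurs for every $y$ with $\tau(y+p)=\gamma$, hence for a fraction at least $1/|\Gamma|$ of all $y$. The fraction of $p$ that are not good is therefore at most $|\Gamma|^2D\eta\leq\eps$.
\end{proof}

We will also place the elements of $G$ on a parabola. For $p\in G$, let $\bar p$ be the integer whose binary digits are the coordinates of $p$. Define
$$
o(p)=(\bar p,\bar p^{\,2})\in\Z^2,\qquad W(x)=\{x+o(p)\mid p\in G\}\quad(x\in\Z^2).
$$
We call $W(x)$ the \emph{window} at $x$. If $X=\{1,\dots,L\}^2$ with $L\geq3h|G|^2$, then the union $\Sigma$ of the windows at the points of $X$ satisfies
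\begin{equation}\label{eq:box}
|\Sigma|+1\leq(L+|G|^2)^2\leq(1+\eps)|X| .
\end{equation}

\begin{lemma}\label{lem:tri}
Let $p\in G$ and let $X\subseteq\Z^2$ be finite. Suppose that $B=(B_{x,x'})_{x,x'\in X}$ is a block matrix such that $B_{x,x'}=0$ unless $x'+o(p)\in W(x)$. Then $\rank B\geq\sum_{x\in X}\rank B_{x,x}$.
\end{lemma}
\begin{proof}
Define $\omega(a,b)=2\bar pa-b$. If $x'+o(p)=x+o(p')$, then $\omega(x')=\omega(x)-(\bar p-\bar p')^2$. So either $x'=x$ or $\omega(x')<\omega(x)$. If we order $X$ by the value of $\omega$, then $B$ is block triangular.
\end{proof}

\section{Reduction from {\bf RM} to {\bf C--RM}}\label{RMtoCRM}
Let $\cA$ be a system of equations for an $n\times m$ matrix. We write $M^i$ for the $i$-th column of a matrix $M$. In C--RM the columns are chosen independently of each other, so we cannot simply keep the columns of $M$.

\begin{example}
Over $\Q$, consider the diagonal matrices with diagonal $(t-1,t-2,\dots,t-m)$. Their least rank is $m-1$. But the $i$-th column vanishes for $t=i$. If every column may come from its own solution, then we get the zero matrix.
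\end{example}

Let $\Gamma=\{1,\dots,m\}$ and $\gamma=1$, and let $(G,\tau)$ be an $nm$-coloring. Put $X=\{1,\dots,3h|G|^2\}^2$, let $\Sigma$ be the union of the windows at the points of $X$, and define $\lambda_1=|\Sigma|+1$. For $x\in X$, $y\in G$ and $M\in\Mat_{n,m}(\F)$ define
$$
b_{x,y}(M)=\sum_{p\in G}M^{\tau(y+p)}\otimes e_{x+o(p)}\in\F^n\otimes\F^\Sigma .
$$
Let $\cC$ be the following problem. The unknown matrix $N$ has its columns indexed by $X\times G$. Column $(x,y)$ must be equal to
$$
\begin{pmatrix}1\\ b_{x,y}(M_{x,y})\end{pmatrix}\in\F\oplus(\F^n\otimes\F^\Sigma)
$$
for some solution $M_{x,y}$ of $\cA$.

This is an instance of C--RM. Indeed, $\tau$ is onto, so every entry of $M_{x,y}$ occurs in the column. The conditions say that certain coordinates vanish, that certain coordinates are equal, and that the equations of $\cA$ hold. The last conditions become homogeneous if we multiply their constant terms by the first coordinate.

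\begin{theorem}\label{thm:A}
Suppose that $\cA$ has a solution over $\F$ and that $0$ is not a solution. Then $\mrank\cC\leq\lambda_1\mrank\cA$. For every solution $N$ of $\cC$, one of the matrices $M=M_{x,y}$ satisfies
$$
(1-2\eps)\lambda_1\rank M\leq\rank N .
$$
\end{theorem}
\begin{proof}
If we take all $M_{x,y}$ equal to one solution $M$, then the columns of $N$ lie in $\F\oplus(\operatorname{im}M\otimes\F^\Sigma)$. This space has dimension $1+|\Sigma|\rank M\leq\lambda_1\rank M$.

Conversely, let $N$ be a solution and let $r$ be the least rank of the matrices $M_{x,y}$. For $x\in X$ and $p\in G$ define
$$
U_{x,p}=\operatorname{span}\{M_{x,y}^{\tau(y+p)}\mid y\in G\}\subseteq\F^n .
$$
Fix $p$. Consider the block of $N$ that is formed by the columns $(x,y)$, $y\in G$, and the $n$ rows that belong to the point $x'+o(p)$. It vanishes unless $x'+o(p)\in W(x)$. For $x'=x$ its column space is $U_{x,p}$. Lemma~\ref{lem:tri} gives
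\begin{equation}\label{eq:sumU}
\rank N\geq\sum_{x\in X}\dim U_{x,p} .
\end{equation}
Now fix $x$, and suppose that $p$ is good for the map $y\mapsto M_{x,y}$. For every $i$, the matrix $M_{x,y^0}$ is a linear combination of matrices $M_{x,y}$ with $\tau(y+p)=i$. So its $i$-th column lies in $U_{x,p}$, and $\dim U_{x,p}\geq r$. We average (\ref{eq:sumU}) over $p$ and use (\ref{eq:box}) to get
$$
\rank N\geq(1-\eps)|X|r\geq(1-2\eps)\lambda_1r. \qedhere
$$
\end{proof}

\section{Reduction from {\bf C--RM} to {\bf LRMC}}\label{CRMtoLRMC}
Let $\cC$ be given by $E_1,\dots,E_m\subseteq\Z^n$, and assume that it has a solution over $\F$. In particular, $e_1\notin E_j$ for all $j$.

We first break the equations into relations with three terms. Using binary expansions and partial sums, we construct a set $\Gamma\subseteq\Z^n$ of polynomial size with the following properties. It is closed under negation, and it contains $0,e_1,\dots,e_n$ and all $E_j$. Moreover, it can be ordered so that every element other than $0,\pm e_1,\dots,\pm e_n$ is a sum of two earlier elements. By induction along this order we have:
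\begin{equation}\label{eq:linear}
\parbox{0.82\textwidth}{if $f:\Gamma\to\F$ satisfies $f(0)=0$, and $f(a)+f(b)+f(c)=0$ whenever $a+b+c=0$, then $f(z)=\sum_{i=1}^n z_if(e_i)$ for all $z\in\Gamma$.}
\end{equation}

We use three colorings $(G_k,\tau_k)$, $k=1,2,3$, with colors in $\Gamma$. The distinguished color is $e_1$ for $k=1$, and it is $0$ for $k=2,3$. Write $g_k=|G_k|$ and $\Delta=2nh^3$. We construct the colorings one after the other, such that $(G_k,\tau_k)$ is a $D_k$-coloring, where
$$
D_1=4|\Gamma|\Delta,\qquad D_2=g_1(g_1+2|\Gamma|)\Delta,\qquad D_3=g_1g_2(g_1+g_2)\Delta .
$$
Let $g=\max\{g_1,g_2,g_3\}$ and $L=3nh^2g^4$, and define
$$
X_1=\{1,\dots,hL\}^2,\qquad X_2=X_3=\{1,\dots,L\}^2 .
$$
For $x_k\in X_k$, the window $W(x_k)$ is formed with $G_k$. Let $\Sigma_k$ be the union of these windows, and put $\lambda_2=|\Sigma_1|+|\Sigma_2|+|\Sigma_3|$. From (\ref{eq:box}) we get
\begin{equation}\label{eq:lambda2}
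\lambda_2\leq(1+\eps)(1+2\eps^2)|X_1|\leq(1+2\eps)|X_1| .
\end{equation}

The rows of the partial matrix $P$ are indexed by the pairs $(x,y)$ with
$$
x\in X:=X_1\times X_2\times X_3,\qquad y\in G_1\times G_2\times G_3 .
$$
Such a row assigns a color to each $\sigma\in\Sigma_k$, namely
$$
t_k(x,y,\sigma)=\begin{cases}\tau_k(y_k+p)&\mbox{if $\sigma=x_k+o(p)$ with $p\in G_k$,}\\ 0&\mbox{if $\sigma\notin W(x_k)$.}\end{cases}
$$
The columns are indexed by the tuples $(j,\sigma_1,\sigma_2,\sigma_3)$ with $1\leq j\leq m$ and $\sigma_k\in\Sigma_k$. For a row and a column, let $z=\sum_{k=1}^3t_k(x,y,\sigma_k)\in\Z^n$. The entry of $P$ is
$$
\begin{cases}0&\mbox{if $z\in E_j\cup\{0\}$,}\\ 1&\mbox{if $z=e_1$,}\\ ?&\mbox{otherwise.}\end{cases}
$$
The construction takes polynomial time and does not depend on $\F$.

\begin{example}
Suppose that $n=2$, $m=1$ and $E_1=\{(2,-3)\}$. We can take
$$
\Gamma=\pm\{0,\ e_1,\ e_2,\ 2e_1,\ 2e_2,\ (2,-2),\ (2,-3)\}.
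$$
If a row and a column meet in the colors $e_2,0,0$, then the entry is missing. If they meet in the colors $e_2,e_2,-2e_2$, then the entry is $0$. It is also $0$ for the colors $2e_1,-2e_2,-e_2$, because their sum lies in $E_1$.
\end{example}

\begin{lemma}\label{lem:upper}
We have $\mrank P\leq\lambda_2\mrank\cC$.
\end{lemma}
\begin{proof}
If $N$ is a solution of $\cC$, then the numbers
$$
\langle z,N^j\rangle=\sum_{k=1}^3\langle t_k(x,y,\sigma_k),N^j\rangle
$$
form a completion of $P$. For each $k$ and each $\sigma\in\Sigma_k$, the contribution of the $k$-th summand to the columns with $\sigma_k=\sigma$ is a matrix of rank at most $\rank N$.
\end{proof}

We say that a matrix $Q$ over $\F$ \emph{fits} $P$ if it is zero wherever $P$ is $0$, and nonzero wherever $P$ is $1$. Every completion fits $P$. In the next three lemmas, $Q$ is a fixed matrix that fits $P$.

For $x\in X$, let $C(x)$ be the set of columns with $\sigma_k\in W(x_k)$ for $k=1,2,3$. When $x$ is fixed, we write these columns as $(j,p_1,p_2,p_3)$, where $\sigma_k=x_k+o(p_k)$. Let $C_k(x,p)$ be the set of those with $p_k=p$. Let $R_k(x)$ be the set of rows $(x',y')$ such that
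$$
x'_k=x_k,\qquad W(x'_l)\cap W(x_l)=\emptyset\quad\mbox{for both $l\neq k$.}
$$
Let $r_k(x,p)$ be the rank of the submatrix of $Q$ on $R_k(x)\times C_k(x,p)$, and let $\bar r_k(x)$ be the average of $r_k(x,p)$ over $p\in G_k$.

\begin{lemma}\label{lem:local}
The average of $\bar r_k(x)$ over $x\in X$ is at most $\rank Q/|X_k|$.
\end{lemma}
\begin{proof}
Fix $p\in G_k$. Let $x,x'\in X$ vary in their $k$-th components, while the other two components are fixed and the same for both. On $R_k(x)\times C_k(x',p)$ we have $t_l=0$ for $l\neq k$. We also have $t_k=0$ unless $x'_k+o(p)\in W(x_k)$. So this block of $Q$ vanishes unless $x'_k+o(p)\in W(x_k)$. Lemma~\ref{lem:tri} shows that $\sum_{x_k\in X_k}r_k(x,p)\leq\rank Q$. Now average over $p$ and over the two fixed components.
\end{proof}

We call $x\in X$ \emph{split} if, for every $y$, the restriction of row $(x,y)$ of $Q$ to $C(x)$ can be written as
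\begin{equation}\label{eq:split}
w_1(y)+w_2(y)+w_3(y),
\end{equation}
where $w_k(y)$ is a linear combination of the rows in $R_k(x)$, restricted to $C(x)$.

\begin{lemma}\label{lem:split}
If $\rank Q\leq2n|X_1|$, then at most $\eps|X|$ elements of $X$ are not split.
\end{lemma}
\begin{proof}
Divide each $X_k$ into residue classes modulo $g^2\Z^2$. Each class has at least $(L/g^2)^2$ points, and distinct points in the same class have disjoint windows. Fix a product $Y=Y_1\times Y_2\times Y_3$ of such classes. Among the rows $(x',y')$ of $Q$ with $x'\in Y$, choose a basis for their span.

Suppose that $x\in Y$ agrees with $x'$ in at most one component, for every basis row $(x',y')$. If $x'$ agrees with $x$ in no component, then the basis row vanishes on $C(x)$. If $x'$ agrees with $x$ only in the $k$-th component, then the basis row belongs to $R_k(x)$. Every row $(x,y)$ is a combination of basis rows, so $x$ is split.

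A given $x'$ agrees in two or more components with a fraction at most $3(g^2/L)^4$ of the elements of $Y$. There are at most $2nh^2L^2$ basis rows. So the fraction of $x\in Y$ that are not split is at most $6nh^2g^8/L^2\leq\eps$.
\end{proof}

\begin{lemma}\label{lem:decode}
Suppose that $x$ is split and that $\bar r_k(x)\leq\Delta$ for $k=1,2,3$. Then for at least $(1-\eps)g_1$ elements $p_1\in G_1$ we can construct a solution of $\cC$ of rank at most $r_1(x,p_1)$.
\end{lemma}
\begin{proof}
Let $u_{k,p}(y_1,y_2,y_3)$ be the restriction of $w_k(y)$ to $C_k(x,p)$. It lies in a space $V_{k,p}$ of dimension $r_k(x,p)$ that does not depend on $y$. We extend $u_{k,p}$ to a trilinear map on $\F^{G_1}\times\F^{G_2}\times\F^{G_3}$. Our aim is to find arguments on which $u_{k,p}$ depends only on the $k$-th color. We use the three colorings in reverse order.

Let $H_3(y_3)$ be the list of all vectors
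$$
u_{k,p}(y_1,y_2,y_3)\qquad(k\in\{1,2\},\ p\in G_k,\ y_1\in G_1,\ y_2\in G_2).
$$
It lies in a space of dimension at most $g_1g_2(g_1+g_2)\Delta=D_3$. At least half of all $p\in G_3$ satisfy $r_3(x,p)\leq2\Delta$. So we can choose $p_3$ that is good for $H_3$ and has $r_3(x,p_3)\leq2\Delta$. Let $y_3^0$ and $\mu_{3,c}$, $c\in\Gamma$, be as in the definition of a good element.

Let $H_2(y_2)$ be the list of all vectors
$$
u_{1,p}(y_1,y_2,y_3^0),\quad u_{3,p_3}(y_1,y_2,\mu_{3,c})\qquad(p\in G_1,\ y_1\in G_1,\ c\in\Gamma).
$$
It lies in a space of dimension at most $g_1(g_1+2|\Gamma|)\Delta=D_2$. Choose $p_2$ that is good for $H_2$ and has $r_2(x,p_2)\leq2\Delta$. We obtain $y_2^0$ and $\mu_{2,b}$, $b\in\Gamma$.

Finally, let $H_1(y_1)$ be the list of all vectors
$$
u_{2,p_2}(y_1,\mu_{2,b},y_3^0),\quad u_{3,p_3}(y_1,y_2^0,\mu_{3,c})\qquad(b,c\in\Gamma).
$$
It lies in a space of dimension at most $4|\Gamma|\Delta=D_1$. Let $p_1$ be any of the at least $(1-\eps)g_1$ elements that are good for $H_1$. We obtain $y_1^0$ and $\mu_{1,a}$, $a\in\Gamma$.

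For all $a,b,c\in\Gamma$ we now have
\begin{equation}\label{eq:separate}
\begin{aligned}
u_{1,p_1}(\mu_{1,a},\mu_{2,b},\mu_{3,c})&=u_{1,p_1}(\mu_{1,a},\mu_{2,b},y_3^0)=u_{1,p_1}(\mu_{1,a},y_2^0,y_3^0),\\
u_{2,p_2}(\mu_{1,a},\mu_{2,b},\mu_{3,c})&=u_{2,p_2}(\mu_{1,a},\mu_{2,b},y_3^0)=u_{2,p_2}(y_1^0,\mu_{2,b},y_3^0),\\
u_{3,p_3}(\mu_{1,a},\mu_{2,b},\mu_{3,c})&=u_{3,p_3}(\mu_{1,a},y_2^0,\mu_{3,c})=u_{3,p_3}(y_1^0,y_2^0,\mu_{3,c}).
\end{aligned}
\end{equation}
The first line uses $H_3$ and then $H_2$. The second uses $H_3$ and then $H_1$, and the third uses $H_2$ and then $H_1$.

For $1\leq j\leq m$ define
$$
q_j(a,b,c)=\sum_{y}\mu_{1,a}(y_1)\mu_{2,b}(y_2)\mu_{3,c}(y_3)\,Q_{(x,y),(j,p_1,p_2,p_3)} .
$$
Every row that occurs with a nonzero coefficient meets the column in the colors $a,b,c$. Therefore
\begin{equation}\label{eq:zeros}
q_j(a,b,c)=0\quad\mbox{if $a+b+c\in E_j\cup\{0\}$.}
\end{equation}
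For the distinguished colors the sum has just one term, namely $y=(y_1^0,y_2^0,y_3^0)$. So $q_j(e_1,0,0)\neq0$.

By (\ref{eq:split}) and (\ref{eq:separate}), $q_j$ is the sum of a function of $a$, a function of $b$ and a function of $c$. Because $q_j(0,0,0)=0$, it follows that
$$
q_j(a,b,c)=q_j(a,0,0)+q_j(0,b,0)+q_j(0,0,c).
$$
Put $f_j(a)=q_j(a,0,0)$. We apply (\ref{eq:zeros}) to $(-b,b,0)$ and to $(-c,0,c)$, and get $q_j(0,b,0)=-f_j(-b)$ and $q_j(0,0,c)=-f_j(-c)$. The triple $(0,b,-b)$ then gives $f_j(-b)=-f_j(b)$. Hence
$$
q_j(a,b,c)=f_j(a)+f_j(b)+f_j(c).
$$
By (\ref{eq:zeros}) and (\ref{eq:linear}), the function $f_j$ is linear and vanishes on $E_j$.

Let $N$ be the $n\times m$ matrix with entries $N_{i,j}=f_j(e_i)$. Its $j$-th column is orthogonal to $E_j$, and its first row has no zeros. We have $f_j(e_i)=q_j(e_i,0,0)-q_j(0,0,0)$. So the $i$-th row of $N$ consists of the coordinates $(j,p_1,p_2,p_3)$, $1\leq j\leq m$, of the vector
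$$
u_{1,p_1}(\mu_{1,e_i},y_2^0,y_3^0)-u_{1,p_1}(\mu_{1,0},y_2^0,y_3^0)\in V_{1,p_1}.
$$
This shows that $\rank N\leq r_1(x,p_1)$. If we divide each column by its first entry, then we get a solution of $\cC$.
\end{proof}

\begin{theorem}\label{thm:B}
From a matrix $Q$ that fits $P$ one can compute, with polynomially many field operations, a solution $N$ of $\cC$ such that
$$
(1-7\eps)\lambda_2\rank N\leq\rank Q .
$$
\end{theorem}
\begin{proof}
If $\rank Q>\lambda_2n$, then any solution will do. Otherwise $\rank Q\leq2n|X_1|$ by (\ref{eq:lambda2}). By Lemma~\ref{lem:local}, the average of $\bar r_k$ is at most $2nh^2=\eps\Delta$ for each $k$. So $\bar r_k(x)>\Delta$ holds for at most $\eps|X|$ elements $x$. Together with Lemma~\ref{lem:split}, this shows that Lemma~\ref{lem:decode} applies to at least $(1-4\eps)|X|$ elements $x$.

We construct the solutions of Lemma~\ref{lem:decode} for all these $x$ and all good $p_1$. This takes only linear algebra and searches through sets of polynomial size. Let $N$ be one of least rank. Then $\bar r_1(x)\geq(1-\eps)\rank N$ for all these $x$. Lemma~\ref{lem:local} and (\ref{eq:lambda2}) give
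$$
\rank Q\geq(1-4\eps)(1-\eps)|X_1|\rank N\geq(1-7\eps)\lambda_2\rank N. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction of this section to the instance $\cC$ from Section~\ref{RMtoCRM}, and let $\lambda=\lambda_1\lambda_2$. The upper bound follows from Theorem~\ref{thm:A} and Lemma~\ref{lem:upper}. If $Q$ fits $P$, then Theorems~\ref{thm:B} and~\ref{thm:A} produce a solution $M$ of $\cA$ with
\begin{equation}\label{eq:fit}
(1-9/h)\lambda\rank M\leq\rank Q .
\end{equation}
It remains to choose $h\geq10$ such that $9/h$ is at most the prescribed error.
\end{proof}

The precision $1-\eps$ can be used to carry over more than NP-hardness.

\begin{corollary}\label{cor:exists}
Let $\F$ be a field and let $\alpha<2$. Deciding whether a system of polynomial equations with integer coefficients has a solution over $\F$ reduces in polynomial time to approximating $\mrank_\F P$ within a factor $\alpha$.
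\end{corollary}
\begin{proof}
We start with the usual encoding as a rank one problem (compare \cite{BFS}). After adding variables, we may assume that the equations are quadratic in $w_1,\dots,w_l$. Let $M$ be a matrix with rows and columns $0,\dots,l$, and impose $M_{0,0}=1$ and $M_{i,0}=M_{0,i}$. In each equation, replace $w_i$ by $M_{0,i}$ and $w_iw_j$ by $M_{i,j}$. The resulting linear system has a solution of rank $1$ if and only if the polynomial system is solvable. If the linear system has no solution at all, we are done. Otherwise apply Theorem~\ref{thm:main} with $2(1-\eps)>\alpha$.
\end{proof}

\begin{remark}
For $\F=\R$ this says that every factor below $2$ is as hard as the existential theory of the reals. The constant $2$ is a natural limit here. By taking real parts we see that $\mrank_\C P\leq\mrank_\R P\leq2\mrank_\C P$. So a factor $2$ can be reached by solving polynomial equations over $\C$, and that problem lies in the polynomial hierarchy if the generalized Riemann hypothesis holds (\cite{Koiran}).
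\end{remark}

\section{Reduction from {\bf LRMC} to {\bf GM}}\label{LRMCtoGM}
Let $P$ be the partial matrix from Theorem~\ref{thm:main}. The vertices of the directed graph $\cG$ are the positions $(\rho,\kappa)$ with $P_{\rho,\kappa}=1$. For distinct vertices $v=(\rho,\kappa)$ and $v'=(\rho',\kappa')$, we draw an arc from $v$ to $v'$ unless $P_{\rho,\kappa'}=0$.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
If $Q$ is a completion of $P$, then the matrix $Z$ with $Z_{v,v'}=Q_{\rho,\kappa'}$ is admissible for $\cG$, and $\rank Z\leq\rank Q$. This proves the upper bound.

Conversely, suppose that $Z$ is admissible for $\cG$. For scalars $\alpha_v,\beta_v\in K$ define
$$
Q_{\rho,\kappa'}=\sum_{v,v'}\alpha_vZ_{v,v'}\beta_{v'},
$$
where $v$ runs over the vertices in row $\rho$ and $v'$ runs over the vertices in column $\kappa'$. Then $\rank Q\leq\rank Z$. If $P_{\rho,\kappa'}=0$, then all terms vanish. If $P_{\rho,\kappa'}=1$, then $v=(\rho,\kappa')$ is a vertex, and $\alpha_v\beta_v$ has the nonzero coefficient $Z_{v,v}$. Since $K$ is infinite, we can choose the scalars so that $Q$ fits $P$. The lower bound now follows from (\ref{eq:fit}), applied over the field $K$.
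\end{proof}

\section{Reduction from {\bf Vertex Cover} to {\bf RM}}\label{VCtoRM}
To prove Theorem~\ref{thm:hard}, we need instances of RM with a polynomial gap over an arbitrary field. We will encode a solution by the powers of a polynomial and recover it from a Hankel matrix over a function field. This idea is adapted from the hardness proof for the nearest codeword problem in \cite{OpenAI}.

Suppose that we are given a graph with $\nu$ vertices and an integer $k$ with $1\leq k\leq\nu$. It is NP-hard to decide whether there is a vertex cover with $k$ elements (\cite{Karp}). Let $R$ be a positive integer.

For every vertex $v$ choose a monic irreducible polynomial $\pi_v(\theta)$ over the prime field of $\F$, such that these polynomials are distinct and have the same degree $\delta$. In characteristic $0$ we take $\theta-1,\dots,\theta-\nu$. In a fixed positive characteristic we can find such polynomials with $\delta=O(\log\nu)$ by exhaustive search, and we lift them to $\Z[\theta]$. Over the algebraic closure $\overline\F$, each $\pi_v$ has $\delta$ distinct zeros, and no two of them have a common zero. Put
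$$
D=k\delta,\qquad T=DR^3+3R .
$$

We consider sequences $t=(t_0,\dots,t_T)$ of polynomials in $\F[\theta]$. There is one sequence $s$, and there is a sequence $s^{e,v}$ for every edge $e$ and every endpoint $v$ of $e$. We require for all $i$ that
\begin{enumerate}
\item $\deg t_i\leq Di$ for each of the sequences $t$, and $s_i$ is monic of degree $Di$;
\item $\pi_v^i$ divides $s_i^{e,v}$;
\item $s_i=s_i^{e,u}+s_i^{e,v}$ for every edge $e=\{u,v\}$.
\end{enumerate}
Let $M$ be a matrix with rows $(a,\alpha)$ and columns $(t,b,\beta)$. Here $t$ runs over the names of the sequences, and
$$
0\leq a\leq R,\qquad 0\leq b\leq T-R,\qquad 0\leq\alpha,\beta\leq DT .
$$
The system $\cA$ states that there are sequences satisfying (1)--(3) such that
\begin{equation}\label{eq:hankel}
\sum_{\alpha,\beta}M_{(a,\alpha),(t,b,\beta)}\,\theta^{\alpha+\beta}=t_{a+b}\qquad\mbox{for all $t,a,b$.}
\end{equation}
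The sequences are linear functions of $M$. So $\cA$ is a system of linear equations in the entries of $M$, with integer coefficients and of length polynomial in $\nu$ and $R$. The zero matrix is not a solution.

Let $K=\overline\F(\theta)$. By a \emph{place} we mean a valuation $\val$ on $\overline K$ that extends the order of vanishing at a point of $\overline\F$ (a finite place), or that extends $-\deg$ (an infinite place).

\begin{lemma}\label{lem:roots}
Let $t_0,t_1,\dots$ be a linear recurrent sequence in $K$ whose minimal polynomial has degree at most $R$, and let $\rho\in\overline K$ be a root of this polynomial. Assume that $t_i$ is a polynomial of degree at most $Di$ for $i\leq T-R$. Let $\val$ be a place. Let $\kappa\in\{0,1\}$ if the place is finite, and $\kappa=-D$ if it is infinite. If $\val t_i\geq\kappa i$ for $i\leq T-R$, then $\val\rho\geq\kappa$.
\end{lemma}
\begin{proof}
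Let $r$ be the degree of the minimal polynomial. The determinant of $(t_{a+b})_{0\leq a,b<r}$ is nonzero, and it is a polynomial of degree at most $Dr(r-1)$. Choose $\varpi\in K$ with $\val\varpi=1$. Put $t_i'=\varpi^{-\kappa i}t_i$ and $\rho'=\varpi^{-\kappa}\rho$, and define $B_l=(t'_{l+a+b})_{0\leq a,b<r}$. For $l\leq DR^3+1$ all entries of $B_l$ have nonnegative valuation. We also have
$$
\val\det B_0=\val\det(t_{a+b})-\kappa r(r-1)\leq DR^2
$$
for both kinds of places.

Let $A$ be the companion matrix of the minimal polynomial of $t'$, so that $B_l=A^lB_0$. Take $l=DR^3+1$. The entries of $A^l=B_lB_0^{-1}$ have valuation at least $-DR^2$, so the same bound holds for its eigenvalue $(\rho')^l$. Hence $\val\rho'>-1/R$. Since $\rho'$ has degree at most $R$ over $K$, its valuation is infinite or is a fraction with denominator at most $R$. We conclude that $\val\rho'\geq0$.
\end{proof}

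\begin{theorem}\label{thm:gap}
If the graph has a vertex cover with $k$ elements, then $\cA$ has a solution of rank $1$ over $\F$. Otherwise, every solution of $\cA$ over $\overline\F$ has rank greater than $R$.
\end{theorem}
\begin{proof}
Let $S$ be a vertex cover with $k$ elements, and put $\zeta=\prod_{v\in S}\pi_v$ and $s_i=\zeta^i$. For every edge $e$, choose an endpoint $v\in S$. Set $s^{e,v}=s$, and let the sequence of the other endpoint be zero. Then (1)--(3) hold, and $t_{a+b}=\zeta^at_b$ for all the sequences $t$. Define $M_{(a,\alpha),(t,b,\beta)}$ to be the coefficient of $\theta^\alpha$ in $\zeta^a$ times the coefficient of $\theta^\beta$ in $t_b$. This is a solution of rank $1$.

Now let $M$ be a solution over $\overline\F$ of rank at most $R$. By (\ref{eq:hankel}), the matrix $(t_{a+b})$ with rows $a$ and columns $(t,b)$ has rank at most $R$ over $K$. It has $R+1$ rows, so there is a linear relation among them. This relation is a common linear recurrence of order at most $R$ for all the sequences, valid at least up to the index $T-R$. We keep the terms up to this index and continue the sequences by the recurrence. Condition (3) r then holds for all $i$.

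The minimal polynomial of $s$ is not a power of the variable, because $s_R\neq0$. So it has a monic irreducible factor $q$ over $K$ with $q(0)\neq0$. Let $f=\deg q$. Up to sign, $q(0)$ is the product of the $f$ roots of $q$, counted with multiplicity. We apply Lemma~\ref{lem:roots} to $s$, with $\kappa=0$ at the finite places and $\kappa=-D$ at the infinite places. It shows that $q(0)$ is a nonzero polynomial in $\theta$ of degree at most $Df$.

Let $S$ be the set of all vertices $v$ such that $q$ divides the minimal polynomial of $s^{e,v}$ for some edge $e$. For an edge $e=\{u,v\}$, the minimal polynomial of $s$ divides the product of the minimal polynomials of $s^{e,u}$ and $s^{e,v}$. So $S$ is a vertex cover. For $v\in S$, we apply Lemma~\ref{lem:roots} to $s^{e,v}$ with $\kappa=1$. It shows that $q(0)$ vanishes to order at least $f$ at each of the $\delta$ zeros of $\pi_v$. Therefore $|S|\delta f\leq Df$, which means that $|S|\leq k$.
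\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Construct $\cA$ with $R=\nu$. Gaussian elimination over the prime field tells us whether $\cA$ has a solution. If it has none, then there is no vertex cover with $k$ elements. So assume that it has one, and construct $P$, $\cG$ and $\lambda$ as in Theorems~\ref{thm:main} and~\ref{thm:graph}, with $\eps=1/2$. We make $P$ square by adding zero rows or columns.

If there is a vertex cover with $k$ elements, then $\mrank_\F P$ and $\mrank_\F\cG$ are at most $\lambda$. If there is none, then both exceed $\lambda\nu/2$ by Theorem~\ref{thm:gap}. There is an absolute constant $C$ such that, for all large $\nu$, the number of rows of $P$ and the number of vertices of $\cG$ are at most $\nu^C$. So the theorem holds with $c=1/(2C)$.
\end{proof}

\end{document}
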